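\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Noisy Quantum Process Tomography at Any Depth from Logarithmically Many Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predicting the output of an unknown noisy quantum circuit is exponentially costly in general, but it becomes easier when the gates are random. Li \emph{et al.} recently considered $n$-qubit circuits of Haar-random two-qubit gates, of any depth and with single-qubit noise of any strength. They showed that an expectation value can be predicted to accuracy $\epsilon$ on an arbitrary input state with $n^{\cO(\log(1/\epsilon))}$ samples and time. Here we make this cost polynomial. For observables of bounded Pauli $\ell_1$ norm we need only $\poly(1/\epsilon)\log n$ experiments and $\poly(1/\epsilon)\,n\log n$ classical time. The experiments are nonadaptive single shots on product states, and the learner does not know the wiring, the depth or the noise. Under Pauli noise, one such data set serves every observable of bounded normalized Frobenius norm. The result extends to circuits in which random single-qubit gates alternate with general two-qubit channels, which covers native entangling gates with coherent, non-unital and gate-dependent two-qubit errors. If these channels entangle or damp at rate at least $\kappa$, then $(1/\epsilon)^{\cO(\log(2/\kappa))}\log n$ experiments suffice. For $\kappa\le1/2$ we prove a lower bound of the same form, even against adaptive learners with quantum memory.
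\end{abstract}

\maketitle

\section{Introduction}

Current quantum processors run circuits that are too large to check by direct simulation~\cite{Arute}, so their behavior has to be inferred from measurements. Full quantum process tomography (QPT) cannot do this at scale, since it needs exponentially many experiments even for unitary processes~\cite{HKOT}. A more modest task is to learn a classical model that predicts the expectation value $\Tr[O\cC(\rho)]$ of an unknown process $\cC$ on new input states $\rho$.

Efficient algorithms are known under two kinds of assumption. The first is small depth, for worst-case circuits~\cite{Shallow} and for random circuits~\cite{FGZ,AHS}. The second is randomness of the input. Huang, Chen and Preskill~\cite{HCP} predict arbitrary processes on locally flat input distributions at cost $n^{\cO(\log(1/\epsilon))}$, and Chen \emph{et al.}~\cite{Chen} treat general product distributions. Li \emph{et al.}~\cite{Li} moved the randomness from the input to the circuit. Their main theorem covers Haar-random two-qubit gates of any depth, single-qubit noise of any strength, and any fixed input state, again at cost $n^{\cO(\log(1/\epsilon))}$. They obtain smaller bounds for constant noise at logarithmic depth and for lattices. In those cases the Pauli strings to be estimated come from legal paths or light cones, and so depend on the wiring. The general bound is quasi-polynomial at inverse-polynomial accuracy, which leaves the following question.

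\emph{Can a noisy random circuit be learned in polynomial time when its wiring, depth and noise strength are arbitrary and unknown?}

We show that it can, and that the number of experiments need only be logarithmic in $n$ (Theorem~\ref{thm:main}). The learned model has $\poly(1/\epsilon)$ Pauli terms, independently of the width and the depth. Under Pauli noise the observable may be chosen after the data are taken (Theorem~\ref{thm:all}). We also drop the Haar assumption on the two-qubit gates and let the noise depend on them, which addresses a question left open in Ref.~\cite{Li}. In this larger class we determine the sample complexity up to a constant factor in the exponent of $1/\epsilon$ (Theorem~\ref{thm:lower}).

Pauli truncation has mostly been studied for classical simulation of known circuits. Refs.~\cite{Aharonov,AngNoise} obtain polynomially many terms from a constant noise rate, and Ref.~\cite{AngNoiseless} obtains $n^{\cO(\log(1/\epsilon))}$ terms without noise. Our sparsity bound is uniform in the noise. It starts from the standard description of second moments by a random walk on identity and swap operators~\cite{DHB,DHBnoise}. For general entangling gates that description is also known~\cite{Ware,Suzuki}, but it can have negative weights. We dominate it by a true stochastic process, for every two-qubit channel, and observe this process only when it meets the boundary of the region it has explored. A related count of the qubits visited by a Pauli path is used for sampling in Ref.~\cite{Go}.

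The algorithmic ingredients are adapted from earlier work. To locate the large coefficients we use a six-state version of the correlated-pair search of Bshouty, Mossel, O'Donnell and Servedio~\cite{BMOS}, which descends from Ref.~\cite{KM}. We then threshold the estimates, as in Refs.~\cite{EI,HCP}.

\section{Preliminaries and notation}

Pauli strings $P\in\{I,X,Y,Z\}^{\otimes n}$ are unnormalized. We write $\supp P$ for the set of non-identity positions and $|P|$ for its size. For a state $\rho$ put $\rho_P=\Tr[P\rho]$. Reduced states have purity at most one, so for every set $S$ of qubits
\begin{equation}\label{eq:purity}
\sum_{\supp P\subseteq S}\rho_P^2\le2^{|S|}.
\end{equation}

\begin{definition}[Norms]
For $O=\sum_Qc_QQ$ let $\|O\|_{\ell_1}=\sum_Q|c_Q|$ and $\|O\|_F^2=\sum_Qc_Q^2$. With $\|O\|$ the operator norm, $\|O\|_F\le\|O\|\le\|O\|_{\ell_1}$.
\end{definition}

\begin{definition}[Experiment]
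Let ${\rm Stab}$ be the six eigenstates of $X,Y,Z$, each specified by an axis and a sign. For $\psi\in{\rm Stab}^n$ put $\chi_P(\psi)=\langle\psi|P|\psi\rangle\in\{0,\pm1\}$. An experiment applies $\cC$ once to $\psi$ and returns a number in $[-1,1]$ with mean $\Tr[O\cC(\psi)]$. Given $\cC$ and the inputs, the outcomes are independent.
\end{definition}

A single measurement of an observable with $\|O\|\le1$ is an experiment. So is the exact expectation value used as a label in Ref.~\cite{Li}.

\begin{definition}[Scrambling layer]
A scrambling layer $\cV$ applies to each qubit an independent Haar-random or uniformly random Clifford gate.
\end{definition}

For fixed $B=\sum_Qb_QQ$, the Pauli coefficients $b'_P$ of $\cV^\dagger(B)$ satisfy
\begin{equation}\label{eq:twirl}
\E\, b'_Pb'_{P'}=\delta_{PP'}\,3^{-|P|}\sum_{\supp Q=\supp P}b_Q^2 .
\end{equation}
With Eq.~\eqref{eq:purity}, this gives the following bound of Ref.~\cite{HCP} for any fixed state $\sigma$:
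\begin{equation}\label{eq:23}
\E\,\Tr[B\cV(\sigma)]^2\le\sum_Q(2/3)^{|Q|}b_Q^2 .
\end{equation}

\section{Noisy Quantum Circuit Setup}

We study processes on $n\ge2$ qubits of the form
\begin{equation}\label{eq:circuit}
\cC=\cL_d\cV_d\cdots\cL_1\cV_1 .
\end{equation}
Each $\cV_t$ is a scrambling layer. Each $\cL_t$ is a tensor product of channels on the blocks of a fixed partition of the qubits into pairs and singletons. The partitions and channels may change from layer to layer. The channels may be random, provided they are independent of each other and of the scrambling layers. The circuit is drawn once and used in every experiment.

Single-qubit blocks are unrestricted. For a two-qubit block with channel $\cG$ and one of its output qubits $i$, expand
\[
\cG^\dagger(\sigma_a^{(i)})=t_aI+\sum_bM_{ab}\,\sigma_b\otimes I+\sum_bM'_{ab}\,I\otimes\sigma_b+\sum_{b,c}M''_{abc}\,\sigma_b\otimes\sigma_c,
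\qquad a,b,c\in\{X,Y,Z\},
\]
and set
\begin{equation}\label{eq:params}
u=\E\sum t_a^2,\quad x=\tfrac13\E\sum M_{ab}^2,\quad y=\tfrac13\E\sum (M'_{ab})^2,\quad h=\tfrac19\E\sum (M''_{abc})^2,\quad s=1-x-y .
\end{equation}
Thus $s$ is the fraction of the squared norm of a weight-one Pauli operator that does not remain at weight one, either because the gate entangles or because the noise damps.

\begin{definition}[Spreading circuit]\label{def:spread}
Let $0<\kappa\le1$. An output is \emph{one-sided} if $h=xy=0$, and \emph{$\kappa$-spreading} if $s\ge\kappa$ and $\min(x,y)\le4s$. The circuit is $\kappa$-spreading if every output of every two-qubit block is of one of these two types.
\end{definition}

The inequality $\min(x,y)\le4s$ is automatic when $\cG$ is not random. Appendix~\ref{app:model} proves this and verifies the following two examples.
\begin{itemize}
\item In the \emph{Haar model}, every two-qubit block is a Haar-random or uniformly random Clifford gate followed by an arbitrary fixed two-qubit channel. These circuits are $3/5$-spreading. They include the circuits in the formal theorem of Ref.~\cite{Li}, for all noise strengths including zero. (An unpaired qubit receives a random single-qubit gate, as the local-scrambling step of Ref.~\cite{Li} also requires.)
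\item Any fixed channel within diamond-norm distance $\Delta<1/3$ of CZ, CNOT or iSWAP has $(2/3-2\Delta)$-spreading outputs. Its error may depend on the gate and on its location.
\end{itemize}
Product channels and SWAP gates are one-sided and may be used freely. As in the basic setting of randomized compiling~\cite{WE}, the noise does not depend on the sampled single-qubit gates.

\section{Noisy Quantum Process Tomography}

Write $\cC^\dagger(O)=\sum_P\beta_PP$, so that $\Tr[O\cC(\rho)]=\sum_P\beta_P\rho_P$. We say that a learned function $f$ has \emph{error $\epsilon$} if
\begin{equation}\label{eq:goal}
\E\,\bigl|f(\rho)-\Tr[O\cC(\rho)]\bigr|^2\le\epsilon^2\qquad\text{for every state }\rho,
\end{equation}
where the expectation is over the circuit and the data. As in Ref.~\cite{Li}, $\rho$ may be arbitrarily entangled but does not depend on the sampled circuit. By Markov's inequality, error $\epsilon\sqrt\delta$ gives accuracy $\epsilon$ with probability at least $1-\delta$.

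\subsection{A Fixed Observable}

Truncation by weight keeps $n^{\cO(\log(1/\epsilon))}$ strings. Our main lemma shows that far fewer matter. It uses the constants
\begin{equation}\label{eq:constants}
(\lambda,\mu,p)=\Bigl(\tfrac{11}4,\ \tfrac{12}\kappa,\ 230\ln\tfrac{12}\kappa\Bigr)\ \text{ in general},\qquad
(\lambda,\mu,p)=\Bigl(2,\ 12,\ \tfrac{13}2\Bigr)\ \text{ in the Haar model}.
\end{equation}

\begin{lemma}[Sparse process truncation]\label{lem:sparse}
Let $\cC$ be $\kappa$-spreading, let $O$ be a Pauli string of weight at most $w$, and let $T\ge1$. There is a nonrandom family $\cR$ of sets of qubits such that, for every state $\rho$,
\begin{equation}
\sum_{R\in\cR}12^{|R|}\le\mu^wT^p
\qquad\text{and}\qquad
\sum_{P\notin\cT}\E[\beta_P^2]\,\rho_P^2\le\frac{\lambda^w}{T},
\end{equation}
where $\cT$ is the set of strings supported inside some $R\in\cR$.
\end{lemma}

Neither bound involves $n$ or $d$. The family $\cR$ depends on the wiring, so the learner cannot use it directly. The next lemma restates sparsity without reference to $\cR$, and extends it to observables with any number of terms of any weight. For $\eta>0$ define
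\begin{equation}
\tau_P=\bigl(6^{|P|}\eta\bigr)^{1/2},\qquad
\mathcal E_\eta(\rho)=\sum_P\E\bigl[\min(\beta_P^2,\tau_P^2)\bigr]\rho_P^2 .
\end{equation}

\begin{lemma}[Cost of thresholding]\label{lem:threshold}
Let $\cC$ be $\kappa$-spreading and $\|O\|_{\ell_1}\le1$. For every state $\rho$, integer $w\ge0$ and $T\ge1$,
\begin{equation}\label{eq:threshold}
\mathcal E_\eta(\rho)\le2(2/3)^w+\frac{2(225\lambda)^w}{T}+4\cdot15^w\bigl(\eta\mu^wT^p\bigr)^{1/2}.
\end{equation}
If all terms of $O$ have weight at most $w$, then $\mathcal E_\eta(\rho)\le\lambda^w/T+2(\eta\mu^wT^p)^{1/2}$.
\end{lemma}

It remains to find the strings with $|\beta_P|\ge\tau_P$ without listing all strings of low weight. Write $Q\preceq P$ if $P$ agrees with $Q$ on $\supp Q$. The quantity $W(Q)=\sum_{P\succeq Q}6^{-|P|}\beta_P^2$ can only decrease as $Q$ is extended, and it can be estimated from pairs of correlated inputs. We can therefore grow the relevant strings one letter at a time.

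\begin{algo}[Process learning]\label{alg}
\textbf{Input:} $\eta\in(0,1/6]$. Put $k=\lfloor\log_6(1/\eta)\rfloor$ and $N=\lceil18\eta^{-2}\ln(40(4n)^k\eta^{-4})\rceil$.
\begin{enumerate}
\item For $j=1,\dots,N$, draw $\psi_j\in{\rm Stab}^n$ and $D_j\subseteq\{1,\dots,n\}$ uniformly and independently. Form $\psi'_j$ by keeping $\psi_j$ on $D_j$ and resampling the other qubits. Run one experiment on each of $\psi_j,\psi'_j$, with outcomes $a_j,a'_j$. Define
\[
\widehat W(Q)=\frac1N\sum_ja_ja'_j\,\chi_Q(\psi_j)^2(-1)^{|\supp Q\setminus D_j|},\qquad
\tilde\beta_P=\frac{3^{|P|}}N\sum_ja_j\chi_P(\psi_j).
\]
\item Let $\cS_0=\{I^{\otimes n}\}$. For $l=1,\dots,k$, form all strings $Q$ obtained from a member of $\cS_{l-1}$ by changing one $I$ to $X$, $Y$ or $Z$. Let $\cS_l$ consist of those with $\widehat W(Q)\ge2\eta/3$. If more than $3/\eta$ non-identity strings have been retained in total, stop and output $f=0$.
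\item Set $\hat\beta_P=\tilde\beta_P$ if $P\in\bigcup_l\cS_l$ and $|\tilde\beta_P|\ge2\tau_P/3$, and $\hat\beta_P=0$ otherwise.
\end{enumerate}
\textbf{Output:} $f(\rho)=\sum_P\hat\beta_P\Tr[P\rho]$.
\end{algo}

\begin{lemma}[Learning error]\label{lem:alg}
For any circuit of the form~\eqref{eq:circuit} and any $\|O\|\le1$, Algorithm~\ref{alg} uses $2N$ experiments and $\cO(nkN/\eta)$ arithmetic operations. For every state $\rho$ it satisfies $\E|f(\rho)-\Tr[O\cC(\rho)]|^2\le\mathcal E_\eta(\rho)+\eta$.
\end{lemma}

Combining the lemmas gives the main result. The proofs are in Appendix~\ref{app:learning}.

\begin{theorem}[Noisy process learning at any depth]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cC$ be a $\kappa$-spreading circuit of any depth and wiring, let $\|O\|_{\ell_1}\le1$ and $0<\epsilon\le1/2$, and put
\[
K=(1/\epsilon)^{C\log(2/\kappa)} .
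\]
With $\eta$ chosen as a function of $\epsilon$ and $\kappa$ only, Algorithm~\ref{alg} has error $\epsilon$. It uses $\cO(K\log n)$ nonadaptive experiments and $\cO(Kn\log n)$ arithmetic operations, and its output has at most $K$ Pauli terms.

In the Haar model $K=\poly(1/\epsilon)$, with an exponent independent of the noise. If in addition all terms of $O$ have bounded weight, then $\cO(\epsilon^{-34}\log(1/\epsilon)\log n)$ experiments suffice.
\end{theorem}

Ref.~\cite{Li} considers observables with $\poly(n)$ Pauli terms and $\|O\|_F=\cO(1)$. By Cauchy--Schwarz these have $\|O\|_{\ell_1}\le\poly(n)$. After rescaling, Theorem~\ref{thm:main} therefore solves the arbitrary-noise, arbitrary-depth problem of Ref.~\cite{Li} with $\poly(n,1/\epsilon,1/\delta)$ samples and time. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\caption{Cost of predicting a Pauli observable with error $\epsilon$ (a local one in the first row). Ref.~\cite{HCP} also has a version with $2^{\cO(\log^2(1/\epsilon))}\log n$ samples. Its error is multiplied by the operator norm of the low-weight part of $\cC^\dagger(O)$ when that norm exceeds one, and its time remains $n^{\cO(\log(1/\epsilon))}$.}
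\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|llll}
\hline\hline
Result & Process & Input & Samples & Time\\\hline
Ref.~\cite{HCP} & any channel & locally flat & $n^{\cO(\log(1/\epsilon))}$ & $n^{\cO(\log(1/\epsilon))}$\\
Ref.~\cite{Li} & Haar, constant noise, $d=\cO(\log n)$ & any & $\poly(n,1/\epsilon)$ & $\poly(n,1/\epsilon)$\\
Ref.~\cite{Li} & Haar, any noise, any $d$ & any & $n^{\cO(\log(1/\epsilon))}$ & $n^{\cO(\log(1/\epsilon))}$\\\hline
Theorem~\ref{thm:main} & Haar, any noise, any $d$ & any & $\poly(1/\epsilon)\log n$ & $\poly(1/\epsilon)\,n\log n$\\
Theorem~\ref{thm:main} & $\kappa$-spreading, any $d$ & any & $\epsilon^{-\cO(\log(2/\kappa))}\log n$ & $\epsilon^{-\cO(\log(2/\kappa))}n\log n$\\
Theorem~\ref{thm:lower} & $\kappa$-spreading, $\kappa\le1/2$ & any & $\epsilon^{-\Omega(\log(2/\kappa))}\log n$ & \\
\hline\hline
\end{tabular}
\end{table}

\subsection{All Observables from One Data Set}

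If the last noise layer is a Pauli channel, the errors for different Pauli terms of $O$ are uncorrelated. The $\ell_1$ norm can then be replaced by the normalized Frobenius norm. With randomized output measurements~\cite{HKP}, the data do not depend on $O$.

\begin{theorem}[Learning all observables]\label{thm:all}
Let $\cC$ be $\kappa$-spreading, suppose that $\cL_d$ is a Pauli channel (possibly the identity), and let $0<\epsilon\le1/2$. Apply $\cC$ to $(1/\epsilon)^{\cO(\log(2/\kappa))}\log n$ inputs drawn as in Algorithm~\ref{alg}, and measure every output qubit in a random Pauli basis. These data define a function $f(O,\rho)$ such that, for every observable $O$ and every state $\rho$,
\[
\E\,\bigl|f(O,\rho)-\Tr[O\cC(\rho)]\bigr|^2\le\epsilon^2\|O\|_F^2 .
\]
Computing the Pauli expansion of $f(O,\cdot)$ takes $(1/\epsilon)^{\cO(\log(2/\kappa))}n\log n$ operations per Pauli term of $O$.
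\end{theorem}

This applies to Haar-random gates with Pauli noise, because inserting a scrambling layer after the last gates does not change their distribution.

\subsection{Optimality}

\begin{theorem}[Sample complexity lower bounds]\label{thm:lower}
Let $0<\epsilon\le1/17$, and let $O$ be $Z$ on the first qubit.

(a) Let $\kappa\le1/2$, $m=\lfloor1/\kappa\rfloor$, $k=\lfloor\log_{24}(1/(12\epsilon^2))\rfloor$ and $n\ge3m^k$. A learner with error $\epsilon$ on all $\kappa$-spreading circuits must use the circuit at least
\[
m^k\Bigl(\tfrac12\log_2\bigl(\lfloor n/m^k\rfloor-1\bigr)-1\Bigr)
\]
times, even with adaptivity, quantum memory and arbitrary measurements. For large $n\ge m^{2k}$ this is $\Omega(m^k\log n)$, and $m^k=(1/\epsilon)^{\Omega(\log(2/\kappa))}$.

(b) Consider the Haar model with depolarizing noise and unknown wiring. A learner with error $\epsilon$ that observes only single-shot measurements of $O$ needs at least $(\frac1{10}\log_2(n-1)-1)/(60\epsilon^2)$ of them.
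\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches Theorems~\ref{thm:main} and~\ref{thm:all} up to the constant in the exponent. It also shows that local scrambling alone, the property behind the general bound of Ref.~\cite{Li}, cannot yield $\poly(1/\epsilon)\log n$ samples.

\section{Discussion}

For the purpose of prediction, a noisy random circuit is described by a number of Pauli coefficients that depends on the accuracy and on how strongly its gates spread operators. It does not depend on the width, the depth or the wiring. Locating these coefficients costs a factor $\log n$, which is unavoidable when the wiring is unknown.

Several questions remain. We have not optimized the exponents, and the constant $C$ produced by our proof is very large. Even for local observables in the Haar model, we only place the exponent of $1/\epsilon$ between $2$ and $34$. Our noise may depend on the entangling gates, but dependence on the sampled single-qubit gates would break Eq.~\eqref{eq:twirl}. Finally, we do not know whether logarithmically many experiments suffice for all observables of bounded operator norm when the last noise layer is non-unital.

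\appendix

\section{Structure and Applicability of the Circuit Model}\label{app:model}

\subsection{Second Moments of One Block}

Let $g$ be a block with channel $\cG$, and write $\cG^\dagger(P)=\sum_{P'}G_{PP'}P'$. Define the nonnegative matrix
\begin{equation}
\mathsf K_g(P',P)=3^{-|P'|}\sum_{\supp P''=\supp P'}\E\,G_{PP''}^2 .
\end{equation}
For a set $J$ of qubits, let $\one_J$ be the indicator vector of the strings supported inside $J$. Since $\cG^\dagger(I)=I$, we have $\mathsf K_g\one_\emptyset=\one_\emptyset$.

Label the qubits of $g$ by $1,2$ and fix a nonempty $J\subseteq g$. The entries of $\mathsf K_g\one_J$ depend only on the support of the string. Call them $q_\emptyset,q_1,q_2,q_{12}$, and note that $q_\emptyset\ge1$. For $J=\{i\}$ they equal $1+u,x,y,h$, with the parameters~\eqref{eq:params} of output $i$. We treat a single-qubit block as a two-qubit block with an idle dummy qubit, so that $y=h=0$.

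\begin{lemma}[Moment constraints]\label{lem:moments}
(i) For every output, $u+x+y+3h\le1$. Equivalently, $u+3h\le s$.

(ii) Let $\Phi(a,b)=q_\emptyset+3aq_1+3bq_2+9ab\,q_{12}$. Then $|\Phi(a,b)|\le2^{|J|}$ for $a,b\in[-1,\frac13]$, and $\Phi(a,b)\ge0$ for $a,b\in\{0,-\frac13\}$.
\end{lemma}

\begin{proof}
Both claims survive averaging, so we fix $\cG$.

(i) Let $B_a=\cG^\dagger(\sigma_a^{(i)})$ and let $\tr$ be the normalized trace. Then $\sum_a\tr B_a^2=u+3x+3y+9h$. Rotating the output qubit does not change $u,x,y,h$, so we may assume $\tr B_Z=\sqrt u$, which is at most $1$. Let $F=\cG^\dagger(|0\rangle\langle1|_i)$. The Schwarz inequality $\mathcal M(A)^\dagger\mathcal M(A)\le\mathcal M(A^\dagger A)$ for unital completely positive maps $\mathcal M$~\cite{Choi} gives
\[
\tr(B_X^2+B_Y^2)=4\tr F^\dagger F\le4\tr\cG^\dagger(|1\rangle\langle1|_i)=2(1-\sqrt u).
\]
Since $\tr B_Z^2\le1$, we get $u+3x+3y+9h\le3-2\sqrt u\le3-2u$.

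(ii) For $a\in[-1,\frac13]$, the operator $\omega_a=\frac14(II+aXX+aYY+aZZ)$ is a state on two copies of a qubit. Put $\omega_a$ on the two copies of input $1$ and $\omega_b$ on those of input $2$. The swap of the two copies of $J$ is $\mathbb F_J=2^{-|J|}\sum_{\supp P\subseteq J}P\otimes P$. Expanding in Pauli strings gives
\[
\Phi(a,b)=2^{|J|}\Tr\bigl[\mathbb F_J\,(\cG\otimes\cG)(\omega_a\otimes\omega_b)\bigr],
\]
which proves the first bound. The state $\omega_0$ is a product, and $\omega_{-1/3}$ is the average of $\psi\otimes\psi^\perp$ over ${\rm Stab}$. So for $a,b\in\{0,-\frac13\}$ the output is separable across the two copies, and $\mathbb F_J$ has nonnegative expectation.
\end{proof}

\subsection{Examples of Spreading Gates}

\emph{Nonrandom channels satisfy $\min(x,y)\le4s$.} Compare the Bloch vector of output $i$ on the product inputs with Bloch vectors $(\mathbf r,\mathbf r')$ and $(-\mathbf r,-\mathbf r')$. Half the difference is $M\mathbf r+M'\mathbf r'$, so this vector has length at most $1$ for all unit $\mathbf r,\mathbf r'$. It follows that $\|M\|^2+\|M'\|^2\le1$, and that $|M^{\mathsf T}\mathbf e|+|M'^{\mathsf T}\mathbf e|\le1$ for every unit vector $\mathbf e$. By symmetry assume $\nu=\|M'\|\le1/\sqrt2$. Take an orthonormal basis with $|M'^{\mathsf T}\mathbf e_1|=\nu$. Then
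\[
3(x+y)=\sum_{l=1}^3\bigl(|M^{\mathsf T}\mathbf e_l|^2+|M'^{\mathsf T}\mathbf e_l|^2\bigr)\le(1-\nu)^2+\nu^2+2 .
\]
Hence $s\ge\frac23\nu(1-\nu)\ge\frac23(\sqrt2-1)\nu^2\ge\nu^2/4\ge y/4$.

\emph{The Haar model.} The random gate distributes second moments evenly over the $15$ non-identity strings, so $q_1=q_2=q_{12}$ for every $J$. In particular $x=y=h$, and Lemma~\ref{lem:moments}(i) gives $h\le1/5$. Thus $s\ge3/5$. The scrambling layers in Eq.~\eqref{eq:circuit} are absorbed by the invariance of the gate distribution.

\emph{Native gates.} On each qubit, CZ, CNOT and iSWAP map one of $X,Y,Z$ to a string of weight one and the other two to strings of weight two. So $s=2/3$. A perturbation of diamond norm $\Delta$ changes each $B_a$ by at most $\Delta$ in operator norm, and hence changes $x+y$ by at most $2\Delta$.

\subsection{Domination by a Stochastic Process}

Write $v^+=\max(v,0)$. For $J'\subseteq g$ define
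\[
\alpha_{\{1,2\}}=q_{12},\qquad \alpha_{\{l\}}=(q_l-q_{12})^+\quad(l=1,2),\qquad \alpha_\emptyset=q_\emptyset-e-q_{12},
\]
where $e=\alpha_{\{1\}}+\alpha_{\{2\}}$. Checking the four possible supports shows that, entrywise,
\begin{equation}\label{eq:cover}
\mathsf K_g\one_J\le\sum_{J'\subseteq g}\alpha_{J'}\one_{J'} .
\end{equation}
The cost of this cover is
\[
{\rm cost}=\sum_{J'}\alpha_{J'}\lambda^{|J'|}=q_\emptyset+(\lambda-1)e+(\lambda^2-1)q_{12}.
\]

\begin{lemma}[Local domination]\label{lem:cover}
For every channel, random or not, all $\alpha_{J'}$ are nonnegative. For $\lambda=11/4$, we have ${\rm cost}\le\lambda(1-s/19)$ if $|J|=1$ and ${\rm cost}\le\lambda^2$ if $|J|=2$. In the Haar model, ${\rm cost}\le\lambda^{|J|}$ also holds for $\lambda=2$.
\end{lemma}

\begin{proof}
\emph{Case $|J|=1$.} By Lemma~\ref{lem:moments}(i), $e+h\le x+y+h\le1\le q_\emptyset$, so $\alpha_\emptyset\ge0$. For $\lambda=11/4$ we have ${\rm cost}=1+\frac74A$, where $A=\frac47u+e+\frac{15}4h$. If $e>0$, then $e\le x+y-h$, and
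\[
A\le1-s+\tfrac47u+\tfrac{11}4h\le1-s+\tfrac{11}{12}(u+3h)\le1-\tfrac s{12}.
\]
Suppose $e=0$. The bound $\Phi(-1,-1)\le2$ reads $u-3x-3y+9h\le1$. Adding three times the inequality in Lemma~\ref{lem:moments}(i) gives $u+\frac92h\le1$. Hence $A\le\frac56(u+\frac92h)\le\frac56\le1-\frac s{12}$. In both cases ${\rm cost}\le\frac{11}4(1-\frac{7s}{132})\le\lambda(1-\frac s{19})$.

\emph{Case $|J|=2$.} Put $\xi=1-q_{12}$. Lemma~\ref{lem:moments}(ii) gives
\begin{align}
(q_\emptyset-1)+(q_1-q_{12})+(q_2-q_{12})&\le3\xi &&\text{from }\Phi(\tfrac13,\tfrac13)\le4,\label{eq:c1}\\
q_\emptyset-1&\le3\xi &&\text{from }3\Phi(\tfrac13,\tfrac13)+\Phi(-1,-1)\le16,\label{eq:c2}\\
q_1-q_{12}&\le2\xi &&\text{from }\Phi(\tfrac13,\tfrac13)-\Phi(-1,\tfrac13)\le8,\label{eq:c3}
\end{align}
and symmetrically $q_2-q_{12}\le2\xi$. By Eq.~\eqref{eq:c2}, $\xi\ge0$.

The number $e+q_{12}$ is one of $q_{12}$, $q_1$, $q_2$ and $q_1+q_2-q_{12}$. The first is at most $1\le q_\emptyset$. The other three are at most $q_\emptyset$ because $\Phi$ is nonnegative at $(-\frac13,0)$, $(0,-\frac13)$ and $(-\frac13,-\frac13)$. So $\alpha_\emptyset\ge0$.

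For $\lambda=11/4$, the claim ${\rm cost}\le\lambda^2$ is equivalent to $(q_\emptyset-1)+\frac74e\le\frac{105}{16}\xi$. If both $\alpha_{\{l\}}$ are positive, Eq.~\eqref{eq:c1} bounds the left side by $\frac{21}4\xi$. Otherwise $e\le2\xi$, and Eq.~\eqref{eq:c2} bounds it by $3\xi+\frac72\xi=\frac{104}{16}\xi$.

\emph{The Haar model with $\lambda=2$.} For a two-qubit block $e=0$, so ${\rm cost}=q_\emptyset+3q_{12}$. This is at most $2^{|J|}$ by Lemma~\ref{lem:moments}(i) and Eq.~\eqref{eq:c2}. For a single-qubit block, ${\rm cost}=1+u+x\le2$.
\end{proof}

\section{Learning a Quantum Process}\label{app:learning}

\subsection{Sparse Truncation}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
\emph{Step 1: a killed Markov chain.} List the blocks in Heisenberg order: those of $\cL_d$ first, then those of $\cL_{d-1}$, and so on. The initial observable has a single Pauli coefficient, and by Eq.~\eqref{eq:twirl} distinct coefficients are orthogonal in expectation after every scrambling layer. The blocks are independent. Hence the vector $(\E\beta_P^2)_P$ is obtained by applying the matrices $\mathsf K_g$, in this order, to the indicator vector of the string $O$. That indicator is at most $\one_{\supp O}$.

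Define a random set $S$, initially $\supp O$. At block $g$ let $J=S\cap g$. If $J$ is empty, do nothing. Otherwise replace $J$ by $J'\subseteq g$ with probability $\alpha_{J'}\lambda^{|J'|-|J|}$, and kill the chain with the remaining probability. By Lemma~\ref{lem:cover} these probabilities are nonnegative and sum to at most one. The matrices $\mathsf K_g$ are nonnegative, so Eq.~\eqref{eq:cover} and induction over the blocks give
\begin{equation}\label{eq:dom}
\E\beta_P^2\le\lambda^w\,\E\bigl[\lambda^{-|S|}\one_S(P);\ \text{alive}\bigr].
\end{equation}
Here $S$ is the final set, and the expectation on the right is over the chain.

\emph{Step 2: an envelope and its record.} The chain may change arbitrarily often, and noise may remove a qubit from $S$ at any time. We therefore follow a coarser set $R\supseteq S$, initially $\supp O$. At a block $g$ that is contained in $R$ or disjoint from it, $R$ does not change. Otherwise $g$ is a pair and $R\cap g=\{i\}$, and there are two cases.
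\begin{itemize}
\item If output $i$ is one-sided, then among the nonempty $J'$ at most one, a singleton $\{i'\}$, has $\alpha_{J'}>0$ for $J=\{i\}$. Replace $i$ by $i'$ in $R$, taking $i'=i$ if there is none.
\item Otherwise output $i$ is $\kappa$-spreading, and we call the step a \emph{probe}. After updating $S$, replace $R\cap g$ by $S\cap g$. Record the letter ${\rm drop}$ if this set is empty and ${\rm grow}$ if it equals $g$. If it is a singleton, record ${\rm major}$ for the input with the larger of $x,y$ and ${\rm minor}$ for the other, breaking ties in a fixed way.
\end{itemize}
All these rules preserve $S\subseteq R$. The size of $R$ increases by one at ${\rm grow}$, decreases by one at ${\rm drop}$, and is otherwise constant.

Between probes $R$ evolves deterministically. The letters recorded so far thus determine whether there is another probe and where it occurs. Consequently the complete records $\omega$ of surviving runs form a prefix-free set, and each determines the final envelope $R(\omega)$.

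\emph{Step 3: heavy records are unlikely.} Let $\zeta=115/114$ and give the letters the weights
\[
z_{\rm drop}=1,\qquad z_{\rm major}=\zeta^\kappa,\qquad z_{\rm minor}=z_{\rm grow}=\zeta .
\]
Let $z(\omega)$ be the product of the weights of the letters recorded so far, set to $0$ once the chain is killed. We claim that it is a supermartingale. It can increase only at a probe with $i\in S$. There the killing probability is at least $s/19$ by Lemma~\ref{lem:cover}. Also $\Pr[{\rm minor}]\le\min(x,y)\le4s$, and $\Pr[{\rm grow}]=\lambda h\le s$ by Lemma~\ref{lem:moments}(i). Since $\zeta^\kappa-1\le\kappa(\zeta-1)\le s(\zeta-1)$, the expected factor is at most
\[
1-\frac s{19}+s(\zeta-1)+5s(\zeta-1)=1 .
\]
In the Haar model only ${\rm drop}$ and ${\rm grow}$ occur, and we take $z_{\rm drop}=1$ and $z_{\rm grow}=3/2$ instead. With $\lambda=2$ the expected factor is $\frac12(1+u-h)+\frac32\cdot2h=\frac12(1+u+5h)$, which is at most $1$ by Lemma~\ref{lem:moments}(i).

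In both cases $\Pr[z(\omega)>T]\le1/T$ for the final record. Let $\cR$ consist of the sets $R(\omega)$ for surviving records with $z(\omega)\le T$. A surviving run that contributes to Eq.~\eqref{eq:dom} for some $P\notin\cT$ has $z(\omega)>T$, because $S\subseteq R(\omega)$. By Eq.~\eqref{eq:purity} and $\lambda\ge2$,
\[
\sum_{P\notin\cT}\E[\beta_P^2]\rho_P^2\le\lambda^w\,\E\bigl[(2/\lambda)^{|S|};\ z(\omega)>T\bigr]\le\lambda^w/T .
\]

\emph{Step 4: light records are few.} Give each letter a second weight $z^{-p}\mu^{\Delta}$, where $z$ is its first weight and $\Delta\in\{0,\pm1\}$ is its effect on $|R|$. These weights sum to at most one. Indeed $\ln\zeta\ge1/115$ gives $\zeta^p\ge\mu^2$, so the sum is
\[
\zeta^{-\kappa p}+\zeta^{-p}(1+\mu)+\mu^{-1}\le2^{-\kappa}+3/\mu\le1-\kappa/2+\kappa/4 .
\]
In the Haar model the sum is $12(2/3)^{13/2}+1/12<0.95$. By Kraft's inequality, the products of these weights over a prefix-free set of words also sum to at most one. That is,
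\[
\sum_\omega z(\omega)^{-p}\mu^{|R(\omega)|-|\supp O|}\le1 .
\]
Restricting to $z(\omega)\le T$ and using $\mu\ge12$ gives $\sum_{R\in\cR}12^{|R|}\le\mu^wT^p$.
\end{proof}

\subsection{General Observables}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
\emph{Low weight.} Suppose first that all terms of $O$ have weight at most $w$ and that $\|O\|_{\ell_1}\le\Lambda$. Let $H_P(v)=v^2$ for $|v|\le\tau_P$, and $H_P(v)=2\tau_P|v|-\tau_P^2$ otherwise. This function is convex, and
\[
\min(v^2,\tau_P^2)\le H_P(v)\le\min(v^2,2\tau_P|v|).
\]
So $\mathcal E_\eta(\rho)\le\sum_P\E H_P(\beta_P)\rho_P^2$, and the right side is a convex function of $O$. Since $O$ is a convex combination of operators $\pm\Lambda Q$ with $|Q|\le w$, it suffices to bound the right side for these.

Let $\beta^Q_P$ be the coefficients of $\cC^\dagger(Q)$, so that $\sum_P(\beta_P^Q)^2\le1$. Take $\cR$ and $\cT$ from Lemma~\ref{lem:sparse} for $Q$. The strings outside $\cT$ contribute at most $\Lambda^2\lambda^w/T$. By $|\rho_P|\le1$, Cauchy--Schwarz and Eq.~\eqref{eq:purity}, the strings in $\cT$ contribute at most
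\[
2\Lambda\,\E\sum_{P\in\cT}\tau_P|\rho_P||\beta^Q_P|
\le2\Lambda\Bigl(\sum_{P\in\cT}\tau_P^2\rho_P^2\Bigr)^{1/2}
\le2\Lambda\Bigl(\eta\sum_{R\in\cR}12^{|R|}\Bigr)^{1/2}.
\]
Thus
\begin{equation}\label{eq:low}
\mathcal E_\eta(\rho)\le\Lambda^2\lambda^w/T+2\Lambda(\eta\mu^wT^p)^{1/2}.
\end{equation}
The case $\Lambda=1$ is the second claim of the lemma.

\emph{Arbitrary weight.} Condition on $\cL_d$. Write $\cC=\cL_d\cC'$ and $O'=\cL_d^\dagger(O)$. The circuit $\cC'$ is again $\kappa$-spreading, and it ends with $\cV_d$.

For a block channel $\cG$ and a string $Q$ on the block, $B=\cG^\dagger(Q)=\sum_Pb_PP$ has $\|B\|\le1$. Evaluating $B$ on the states proportional to $I\pm P$ gives $|b_P|\le1-|b_I|$ for $P\ne I$. There are at most $15$ such $P$, so $\sum_P15^{-|P|}|b_P|\le1$. This weighted norm is multiplicative over blocks. By the triangle inequality it is therefore at most $1$ for $O'$.

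Split $O'=O_{\rm lo}+O_{\rm hi}$ into its terms of weight at most $w$ and the rest. Then $\|O_{\rm lo}\|_{\ell_1}\le15^w$ and $\|O_{\rm hi}\|_F\le\|O'\|\le1$. Split $\beta_P=\beta^{\rm lo}_P+\beta^{\rm hi}_P$ accordingly, so that
\[
\min(\beta_P^2,\tau_P^2)\le2\min\bigl((\beta_P^{\rm lo})^2,\tau_P^2\bigr)+2(\beta^{\rm hi}_P)^2 .
\]
For the first term apply Eq.~\eqref{eq:low} to $\cC'$ with $\Lambda=15^w$. For the second, Eq.~\eqref{eq:twirl} for $\cV_1$ and Eq.~\eqref{eq:23} for $\cV_d$ give
\[
\sum_P\E[(\beta^{\rm hi}_P)^2]\rho_P^2=\E\,\Tr[O_{\rm hi}\cC'(\rho)]^2\le(2/3)^w .
\]
Adding the two bounds and averaging over $\cL_d$ proves Eq.~\eqref{eq:threshold}.
\end{proof}

\subsection{Analysis of the Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
\emph{The estimators are unbiased.} Fix the circuit. The mean outcome on $\psi$ is $\sum_P\beta_P\chi_P(\psi)$, and $\sum_P\beta_P^2\le1$. Since $\E\chi_P\chi_{P'}=3^{-|P|}\delta_{PP'}$, we have $\E\tilde\beta_P=\beta_P$.

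Now condition on $D_j$ and on the axes of $\psi_j$. Averaging over the signs and the resampled qubits gives
\[
\E[a_ja'_j\mid D_j,\text{axes}]=\sum_P\beta_P^2\prod_{i\in\supp P}\one[i\in D_j,\ {\rm axis}_i=P_i].
\]
In $\widehat W(Q)$ this is multiplied by $\prod_{i\in\supp Q}\one[{\rm axis}_i=Q_i](-1)^{\one[i\notin D_j]}$. Average qubit by qubit. A qubit of $\supp Q$ contributes $1/6$ if $P_i=Q_i$ and $0$ otherwise. Every other qubit of $\supp P$ contributes $1/6$. Hence $\E\widehat W(Q)=W(Q)$. Each $P$ has $2^{|P|}$ strings $Q\preceq P$, so $\sum_QW(Q)\le1$.

\emph{The good event.} For each of the at most $(4n)^k$ strings $P$ of weight at most $k$, both $\widehat W(P)$ and $3^{-|P|}\tilde\beta_P$ are averages of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality, all of them are within $\eta/3$ of their means, except with probability $4(4n)^ke^{-N\eta^2/18}\le\eta^4/10$.

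Assume that this event holds. For $|P|\le k$ we have $|\tilde\beta_P-\beta_P|\le3^{|P|}\eta/3\le\tau_P/3$. Every retained non-identity string has $W\ge\eta/3$, so the algorithm does not stop early. Suppose $|\beta_P|\ge\tau_P$. Then $\tau_P\le1$, so $|P|\le k$, and every $Q\preceq P$ has $W(Q)\ge\eta$. Hence $P$ is reached in step 2 and kept in step 3. Conversely, a string kept in step 3 has $|\beta_P|\ge\tau_P/3$. It follows that $\Delta_P=\hat\beta_P-\beta_P$ satisfies
\[
\Delta_P^2\le\min(\beta_P^2,\tau_P^2)\qquad\text{for all }P .
\]
Outside the good event we still have $\sum_P\Delta_P^2\le2+2(1+3/\eta)9^k\le10\eta^{-3}$. Averaging over the circuit as well,
\begin{equation}\label{eq:diag}
\sum_P\E[\Delta_P^2]\rho_P^2\le\mathcal E_\eta(\rho)+\eta .
\end{equation}

\emph{The cross terms vanish.} Fix a Pauli string $\Gamma$ and define signs by $\Gamma P\Gamma=\varepsilon_PP$. Replace $\cC$ by $\cC(\Gamma\cdot\Gamma)$ and conjugate every input by $\Gamma$, keeping all $D_j$ and all outcomes. This preserves the joint law of the circuit and the data, since $\Gamma$ is absorbed by $\cV_1$. It leaves $\widehat W$ unchanged and multiplies $\beta_P$ and $\tilde\beta_P$ by $\varepsilon_P$. The algorithm therefore selects the same strings, and $\Delta_P$ is multiplied by $\varepsilon_P$. For $P\ne P'$ some $\Gamma$ has $\varepsilon_P\varepsilon_{P'}=-1$, so $\E\Delta_P\Delta_{P'}=0$. Thus the mean squared error $\E(\sum_P\Delta_P\rho_P)^2$ equals the left side of Eq.~\eqref{eq:diag}.

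\emph{Cost.} At most $1+3/\eta$ strings are extended, each in at most $3n$ ways. Each estimate takes $\cO(kN)$ operations.
\end{proof}

\subsection{Sample Complexity and Runtime}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take
\[
w=\bigl\lceil\log_{3/2}(8/\epsilon^2)\bigr\rceil,\qquad T=\frac{8(225\lambda)^w}{\epsilon^2},\qquad\eta=\frac{\epsilon^4}{256\,(225\mu)^wT^p}.
\]
Each of the three terms in Eq.~\eqref{eq:threshold} is at most $\epsilon^2/4$, and so is $\eta$. Lemma~\ref{lem:alg} then gives Eq.~\eqref{eq:goal}. Both $w$ and $\log T$ are $\cO(\log(1/\epsilon))$, and both $p$ and $\log\mu$ are $\cO(\log(2/\kappa))$. Hence $1/\eta=(1/\epsilon)^{\cO(\log(2/\kappa))}$. The resource bounds follow, because $N=\cO(\eta^{-2}\log(1/\eta)\log n)$ and the output has at most $1+3/\eta$ terms.

In the Haar model, if all terms of $O$ have weight at most a constant $w$, use the second bound of Lemma~\ref{lem:threshold} with $T=2^{w+2}/\epsilon^2$ and $\eta=\epsilon^4/(16\cdot12^wT^{13/2})=\Theta(\epsilon^{17})$. The mean squared error is at most $\epsilon^2/4+\epsilon^2/2+\eta\le\epsilon^2$.
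\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $w=\lceil\log_{3/2}(1/\epsilon^2)\rceil$. For $|Q|\le w$, assign to each run the product of the outcomes on $\supp Q$ if the measured bases agree with $Q$ there, and $0$ otherwise. This is an experiment for the observable $3^{-|Q|}Q$. Apply Theorem~\ref{thm:main} with error $3^{-w}\epsilon$, and multiply the result by $3^{|Q|}$ to obtain $f_Q$. The same runs are used for every $Q$. For $|Q|>w$ put $f_Q=0$. For $O=\sum_Qc_QQ$ define $f(O,\rho)=\sum_Qc_Qf_Q(\rho)$.

Let $e_Q=f_Q(\rho)-\Tr[Q\cC(\rho)]$. Then $\E e_Q^2\le\epsilon^2$ for every $Q$. For $|Q|>w$ this follows from Eq.~\eqref{eq:23} for $\cV_d$, since $\cL_d^\dagger(Q)$ is $Q$ times a number in $[-1,1]$.

Conjugation of the output by a Pauli string $\Gamma$ commutes with $\cL_d$ and is absorbed by $\cV_d$, so it preserves the law of $\cC$. Its effect on the data is to flip the outcomes whose basis anticommutes with the corresponding letter of $\Gamma$. This multiplies all labels for $Q$ by $\varepsilon_Q$, where $\Gamma Q\Gamma=\varepsilon_QQ$. Negating all labels negates the output of Algorithm~\ref{alg}, so $e_Q$ is multiplied by $\varepsilon_Q$. As before, $\E e_Qe_{Q'}=0$ for $Q\neq Q'$. Hence $\E(\sum_Qc_Qe_Q)^2\le\epsilon^2\|O\|_F^2$. The costs are as stated because $3^w=\poly(1/\epsilon)$.
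\end{proof}

\section{Sample Complexity Lower Bounds}\label{app:lower}

Both bounds hide part of the wiring and recover it from the learned function. Let $F(\psi)=\Tr[O\cC(\psi)]$, and let $\|\cdot\|_2$ be the $L^2$ norm under the uniform distribution on ${\rm Stab}^n$. Averaging Eq.~\eqref{eq:goal} over $\psi$ and over a random wiring gives $\E\|f-F\|_2^2\le\epsilon^2$.

Every function $f$ on ${\rm Stab}^n$ has an orthogonal (Efron--Stein) decomposition $f=\sum_Sf_S$, where $f_S$ depends only on the qubits in $S$ and has mean zero in each of them. For the target, $F_S=\sum_{\supp P=S}\beta_P\chi_P$. Suppose that, among some candidate sets, the true one has $\|F_S\|_2^2=v$ and all others have $F_S=0$. Guess the candidate with the largest $\|f_S\|_2$. If the guess is wrong and $a$ is the value of $\|f_S\|_2$ on the true set, then these candidates contribute at least
\begin{equation}\label{eq:decode}
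(\sqrt v-a)^2+a^2\ge v/2
\end{equation}
to $\|f-F\|_2^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{The circuit.} Note that $m\ge2$ and $k\ge1$. Take a complete $m$-ary tree of height $k$. It has $L=m^k$ leaves and fewer than $L$ inner vertices. Assign fixed qubits to the inner vertices, with the first qubit at the root. Give each leaf $\ell$ its own group of $r=\lfloor n/L\rfloor-1$ further qubits, and place the leaf at an independent uniform position $\pi_\ell$ in that group.

Working upward from the leaves, each inner vertex interacts with its $m$ children in turn, one gate per layer. The gate is $\cos\theta\,I+i\sin\theta\,{\rm SWAP}$ with $\sin^2\theta=1/m$. The last layer dephases the root in the $Z$ basis and fully depolarizes all other qubits, so it is a Pauli channel.

If the parent and the child enter a gate in a product state with Bloch vectors $\mathbf r$ and $\mathbf r'$, the parent leaves with Bloch vector
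\begin{equation}\label{eq:bloch}
\cos^2\theta\;\mathbf r+\sin^2\theta\;\mathbf r'+\sin\theta\cos\theta\;\mathbf r\times\mathbf r'.
\end{equation}
The gate is symmetric, so both outputs have $s=2\sin^2\theta\cos^2\theta\ge1/m\ge\kappa$. The circuit is therefore $\kappa$-spreading.

\emph{The signal of one leaf.} For a product input, the two qubits entering any gate depend on disjoint sets of input qubits, so Eq.~\eqref{eq:bloch} applies throughout. Let $S$ be the path from the root to a leaf. To compute $F_S$, set the input Bloch vectors outside $S$ to zero and keep the term that is linear in each of those in $S$. Children off the path then have Bloch vector zero.

An inner vertex on the path, with input $\mathbf r$, thus turns the term $\mathbf v$ received from its child into $\sin\theta\cos^{2m-1}\theta\;\mathbf r\times\mathbf v$. This holds up to rotations of $\mathbf r$, of $\mathbf v$ and of the result, which come from the scrambling layers. We have $\E\,\mathbf r\mathbf r^{\mathsf T}=I/3$. If $\mathbf v$ is independent of $\mathbf r$ and has second moment $cI$, then $\mathbf r\times\mathbf v$ has second moment $\frac23cI$. Hence, for every choice of the single-qubit gates,
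\[
v=\|F_S\|_2^2=\frac13\Bigl(\frac23\sin^2\theta\cos^{4m-2}\theta\Bigr)^k\ge\frac13(24m)^{-k},
\]
where we used $(1-1/m)^{2m}\ge1/16$.

\emph{Decoding.} The candidates for leaf $\ell$ consist of the inner vertices on its path together with one qubit of its group. The false candidates have $F_S=0$, and different leaves have different candidates. Let $\hat\pi_\ell$ be the guess. By Eq.~\eqref{eq:decode} and the choice of $k$,
\[
\sum_\ell\Pr[\hat\pi_\ell\ne\pi_\ell]\le2\epsilon^2/v\le6\epsilon^2\,24^kL\le L/2 .
\]
The $\pi_\ell$ are independent, so Fano's inequality gives $I(\pi;\hat\pi)\ge L(\frac12\log_2r-1)$.

One use of the circuit leaves the joint state of $\pi$ and the learner's memory $\mathsf M$ unchanged. Apart from maximally mixed qubits, it returns one classical bit $b$. Since $b$ is classical, $I(\pi;b\,|\,\mathsf M)=H(b\,|\,\mathsf M)-H(b\,|\,\mathsf M\pi)\le1$. The learner's own operations cannot increase its information about $\pi$. So the number of uses is at least $I(\pi;\hat\pi)$, which is the stated bound. Finally, $m\ge(2/\kappa)^{1/3}$ and $k=\Omega(\log(1/\epsilon))$.
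\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Use one layer of Haar-random gates in which qubit $1$ is paired with a uniform $\pi\in\{2,\dots,n\}$. Follow it by depolarizing noise that multiplies $X,Y,Z$ by $c=\sqrt{60}\,\epsilon<1$. The candidates are the singletons $\{2\},\dots,\{n\}$, and only $\{\pi\}$ has a nonzero component. Its squared norm $v$ satisfies $v\le c^2/3=20\epsilon^2$ and $\E v=c^2/15=4\epsilon^2$.

Eq.~\eqref{eq:decode} gives $\E[v;\hat\pi\ne\pi]\le2\epsilon^2$. Hence $\E[v;\hat\pi=\pi]\ge2\epsilon^2$ and $\Pr[\hat\pi=\pi]\ge1/10$. By Fano's inequality, $I(\pi;\hat\pi)\ge\frac1{10}\log_2(n-1)-1$. Given $\pi$ and the past, each outcome is a sign with mean in $[-c,c]$, so its entropy is at least $1-c^2$ bits. Each measurement therefore adds at most $c^2=60\epsilon^2$ bits of information about $\pi$.
\end{proof}

\end{document}
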